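# Two Denoiser Evaluations Give Every Terminal Order on Smooth Manifolds, and One Gives Only Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion or flow-matching sampler integrates to a switching scale $a$ and then applies a terminal rule. For data on a smooth closed manifold, Zhang (2026) obtains terminal $W_2$ errors of order $a^2$, $a^3$, and $a^4$ from one, three, and seven denoiser evaluations. We determine the best order for every evaluation budget in ambient dimension at least six. With one evaluation, no rule exceeds second order, even if it is randomized, nonlinear, and free to choose its query. With two evaluations, every order is attainable, uniformly in the terminal floor. The rule is explicit, stable in $W_2$, and makes $1+\sqrt a$ evaluations on average. One evaluation, at a noise level far above $a$, biases the sign of a fresh Gaussian vector. The other projects onto the data. Fixed linear combinations of denoiser values, which include Zhang's maps, cannot do this. With $k$ evaluations they have order at most $2k$ in sufficiently high dimension, and this bound is attained for $k=1,2$.

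## 1 Introduction

Diffusion and flow-matching samplers cannot resolve every noise scale down to zero. In the framework of Zhang (2026), a base solver stops at a switching scale $a>0$, and a terminal rule carries its output to a requested floor $0\le\varepsilon\le a$. For manifold-supported data this last step is singular. It must remove normal noise of size $a$ while making a correction of size $a^2$ along the manifold.

Zhang proves that the one-evaluation DDIM step has zero-floor error $\Theta(a^2)$ on smooth closed manifolds. Under hypotheses on the trajectories and stages, the maps FE3 and FE4 of that paper reach orders three and four with three and seven evaluations. The extrapolation formula behind them needs at least $p-1$ predictions for order $p$. We ask whether higher order must cost more evaluations.

It need not. One evaluation cannot exceed second order, and two evaluations give every order.

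The construction starts from the fact that the error in the law of a projected noisy sample is linear in the denoiser residual. Moving the sample along the residual corrects this error but creates quadratic and higher terms. We instead use the residual to choose between two opposite noise increments. The output law then depends linearly on the residual, so one evaluation at a random node can stand in for a whole extrapolation formula.

The obstacle is positivity. At noise levels comparable to $a$, the normal part of the residual is too large for the required sign probabilities to stay in $[0,1]$. We therefore query at noise levels of order $\sqrt a$ and extrapolate only the difference between the denoiser and the projection. This reduces the bias of the sign to $O(a)$.

For smooth full-dimensional densities, half-denoising has order four (Hyvärinen, 2024; Beyler and Bach, 2025). Derivatives of the score give order six and, in one dimension, a full hierarchy (Liang, 2025a,b). Beyler and Bach show that half-denoising drops to first order for data on a subspace. High-accuracy samplers reach error $\delta$ with $\mathrm{polylog}(1/\delta)$ evaluations (Chen et al., 2026a,b). They need no smoothness, but their evaluation bounds grow as the tolerance shrinks. The lower bounds of Xun and Price (2026) and Chen et al. (2026b) concern growing dimension and inexact scores. Ours hold in fixed dimension for the exact denoiser.

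Biasing the sign of symmetric noise is the classical construction of skew-symmetric laws (Azzalini, 1985). It underlies the Barker proposal (Livingstone and Zanella, 2022) and the weakly first-order schemes of Iguchi et al. (2024). Chen et al. (2026a) also turn unbiased estimates built from scores into acceptance probabilities. Weak-error extrapolation, including randomized versions, raises the order of expectations through signed combinations (Talay and Tubaro, 1990; Alfonsi and Bally, 2021). Our rule combines these ideas with the separation of noise levels that the singular endpoint requires.

**Contributions.** (i) For every $p$, we construct a two-evaluation rule of floor-uniform order $p$ that amplifies input error by a bounded factor. (ii) We prove that DDIM has the optimal order among all one-evaluation rules. (iii) We prove an order barrier of $2k$ for linear rules with $k$ evaluations, and attain order four with two.

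## 2 Preliminaries: terminal rules and their orders

**Data and denoiser.** A *smooth manifold law* is a probability law $p_0=f\,\mathrm{vol}_{\mathcal M}$. Here $\mathcal M\subset\mathbb R^d$ is a compact, boundaryless, embedded $C^\infty$ manifold of positive dimension, and $f$ is positive and $C^\infty$. Let $X_0\sim p_0$, and let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian vectors. Set

$$
X_\sigma=X_0+\sigma Z\sim p_\sigma,\qquad D(x,\sigma)=\mathbb E[X_0\mid X_\sigma=x].
$$

Let $\pi$ be a measurable nearest-point projection onto $\mathcal M$, and put $D(\cdot,0)=\pi$. Gaussian-path flow matching reduces to these coordinates by rescaling (Zhang, 2026, Section 2).

**Definition 1 (Terminal rule).** A *$k$-evaluation rule* receives a point $x$ and an independent random seed. It makes at most $k$ adaptive queries $(y,\sigma)\mapsto D(y,\sigma)$ and returns a point. Its measurable operations may depend on $a,\varepsilon,d$, but it has no other access to $p_0$. We write $\mathcal T_{a\to\varepsilon}q$ for its output law when $x\sim q$.

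The rule has *order $p$* if every smooth manifold law admits constants $C,a_0>0$, shared by all its rigid motions, such that

$$
W_2(\mathcal T_{a\to0}\,p_a,p_0)\le Ca^p\qquad(0<a\le a_0).
$$

The order is *floor-uniform* if the same bound holds for $W_2(\mathcal T_{a\to\varepsilon}p_a,p_\varepsilon)$ over $0\le\varepsilon\le a$.

**Definition 2 (Linear rule).** A zero-floor rule is *linear* if it returns $y_{k+1}$, where

$$
y_i=x+\sum_{j<i}\alpha_{ij}\big(D(y_j,\rho_ja)-y_j\big),\qquad 1\le i\le k+1,
$$

and $\alpha_{ij}\in\mathbb R$ and $\rho_j\ge0$ are independent of $a$.

At zero floor, DDIM, Heun completion, FE3, and FE4 are linear rules.

## 3 Every order from two evaluations

**The heat flow determines the correction.** Take a test function $\varphi$, and let $\Phi=\varphi\circ\pi$ near $\mathcal M$, cut off smoothly away from it. Define

$$
\begin{aligned}
F(t)&=\mathbb E\,\Phi(X_{\sqrt t}),\\
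K(t,u,e)&=\mathbb E\Big[\nabla\Phi(X_{\sqrt t}+\sqrt e\,Z_2)\cdot\big(D(X_{\sqrt t},\sqrt u)-X_{\sqrt t}\big)\Big].
\end{aligned}
\tag{1}
$$

The arguments of $K$ are the variances of the sample noise, the query, and a fresh increment. The target is $F(0)$. Differentiating $F$ and conditioning on $X_{\sqrt t}$ gives

$$
F'(t)=-\frac{K(t,t,0)}{2t}.\tag{2}
$$

Moreover, $K(t,0,0)$ is negligible, because $\Phi$ is constant along short normal segments. It is therefore enough to extrapolate the difference $K(t,t,0)-K(t,0,0)$. For $t=O(a^2)$ and nodes $u=a,2a,\dots$, this needs weights of size only $O(a)$.

**The rule.** Fix an integer $p\ge1$ and put $m=2p$. Let $\ell_1,\dots,\ell_m$ be the Lagrange basis polynomials for the nodes $1,\dots,m$. Define

$$
w_{ijl}=m\,\ell_l(0)\sum_{i',l'=1}^m\int_0^{i'+l'}\ell_i(\theta)\,\frac{\ell_j(a\theta)-\ell_j(0)}{2\theta}\,d\theta .\tag{3}
$$

These weights depend only on $p$ and $a$, and $|w_{ijl}|\le C_pa$ for $a\le1$. Write $[s]$ for $s$ clipped to $[-\sqrt a,\sqrt a]$. Draw $I,J,L$ uniformly from $\{1,\dots,m\}$ and $V$ uniformly from $[-1,1]$, all independently. On input $x$, the rule $\mathcal T^{[p]}_{a\to\varepsilon}$ takes four steps.

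1. Add noise: $Y=x+a\sqrt{I-1}\,Z_1$.
2. Compute $b=\dfrac{w_{IJL}}{a\sqrt L}\big(D(Y,\sqrt{Ja})-Y\big)$.
3. Set $\widehat Z=Z_2$ if $V\le[b\cdot Z_2]$, and $\widehat Z=-Z_2$ otherwise. Put $Y^+=Y+a\sqrt L\,\widehat Z$.
4. Return $D(Y^+,a^{p/2})+\varepsilon Z_3$.

When $|V|>\sqrt a$, the sign does not depend on $b$, and step 2 is skipped.

**Theorem 1 (Two-evaluation completion).** *For every integer $p\ge1$ and every smooth manifold law, there are $C,a_0>0$ such that*

$$
W_2\big(\mathcal T^{[p]}_{a\to\varepsilon}q,\;p_\varepsilon\big)\le C\big(W_2(q,p_a)+a^p\big)\tag{4}
$$

*for all $0<a\le a_0$, all $0\le\varepsilon\le a$, and all $q$ with finite second moment. The rule makes at most two evaluations, and $1+\sqrt a$ in expectation.*

*If the evaluations in steps 2 and 4 have root-mean-square errors $\delta_1$ and $\delta_2$ at the queried points, the bound increases by at most $Ca\delta_1+\delta_2$.*

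The proof is in Appendix A. The rule commutes in law with rigid motions, so it has floor-uniform order $p$. Estimate (4) needs no global Lipschitz hypothesis on the small-noise denoiser, which serves only as a projection.

**Completing a base solver.** Use a base solver of resolution $h$ for floors $\varepsilon\ge a$, and append $\mathcal T^{[p]}$ for lower floors. Call the endpoint law $q_{h,\varepsilon}$. Applying (4) to the base output gives the following.

**Corollary 1 (Uniform accuracy).** *If the base solver has $W_2$ error $O(h^na^{-\gamma})$ throughout $[a,\sigma_{\max}]$, with $\gamma\ge0$, then*

$$
\sup_{0\le\varepsilon\le\sigma_{\max}}W_2(q_{h,\varepsilon},p_\varepsilon)\le C\big(h^na^{-\gamma}+a^p\big).
$$

This is the balance in Zhang's Corollary 1, with the completion exponent now arbitrary at fixed cost. For $\gamma=0$, any switching scale $a=h^\alpha$ with $\alpha>0$ retains order $n$ once $p\ge n/\alpha$. For $\gamma>0$, the choice $a=h^{n/(p+\gamma)}$ gives order $np/(p+\gamma)$, which tends to $n$ as $p$ grows.

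## 4 Order barriers

**One evaluation.** The evaluation in step 2 is rarely made, but it cannot be removed. Let $S$ be the unit circle in the first two coordinates of $\mathbb R^d$. For $\beta\in\{0,e_1/2,e_2/2\}$, let $\mu_\beta$ have density $1+\beta\cdot\omega$ with respect to the uniform law on $S$.

**Theorem 2 (One-evaluation barrier).** *Let $d\ge6$. There are $c,a_0>0$, depending only on $d$, such that every one-evaluation rule satisfies*

$$
\sup_{p_0}W_2(\mathcal T_{a\to0}\,p_a,p_0)\ge ca^2\qquad(0<a\le a_0).
$$

*The supremum is over rigid motions of the three laws $\mu_\beta$.*

The proof is in Appendix B. Because the orientation of the circle is unknown, an accurate output must stay close to the denoiser's answer. That answer must then lie close to the circle, where it carries almost no information about $\beta$. Since $W_2(p_\varepsilon,p_0)\le\varepsilon\sqrt d$, the barrier also applies to uniform accuracy over positive floors.

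**Linear rules.** For linear rules, order does cost evaluations, even when the exact projection is available.

**Theorem 3 (Linear-rule barrier).**

*(i) Let $k\ge1$ and $d\ge6k+1$. For every linear rule with $k$ evaluations, there are a smooth manifold law and $c>0$ such that*

$$
W_2(\mathcal T_{a\to0}\,p_a,p_0)\ge ca^{2k}
$$

*for all small $a$. The same holds for any fixed number of evaluations arranged in $k$ parallel rounds.*

*(ii) In every dimension, the two-evaluation linear rule*

$$
x\longmapsto D\Big(\tfrac12\big(x+D(x,a)\big),\,0\Big)\tag{5}
$$

*has order four. This remains true if the final noise level $0$ is replaced by $a^2$.*

Rule (5) is half-denoising followed by projection. The proofs are in Appendix C.

## 5 Classification of terminal rules

Table 1 combines these results with the second-order upper bound for DDIM (Zhang, 2026, Theorem 2).

| Evaluations | Zhang (2026) | Best linear rule | Best general rule |
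|---|---|---|---|
| 1 | 2 (DDIM) | exactly 2 | exactly 2 |
| 2 | – | exactly 4 | every order |
| 3 | 3 (FE3) | at most 6 | every order |
| 7 | 4 (FE4) | at most 14 | every order |
| $k\ge2$ | – | at most $2k$ | every order |

*Table 1: Zero-floor $W_2$ orders on smooth manifold laws. The barriers assume the dimensions in Theorems 2 and 3. The orders in the last column are floor-uniform.*

The last column is complete. We do not determine whether linear rules attain $2k$ for $k\ge3$, or whether Theorem 2 holds for $d\le5$.

## 6 Conclusion

On smooth closed manifolds in dimension at least six, every terminal order above two costs exactly two denoiser evaluations. One evaluation reads the density at a large noise level, and the other locates the manifold at a small one. The growth of cost with order in Zhang's constructions comes from their linear form.

These are asymptotic statements about endpoint laws. The constants depend on the order, dimension, geometry, and density, and the weights (3) grow quickly with $p$. The rule does not track the same-seed probability-flow endpoint, and we have not tested it on learned denoisers.

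## A Proofs for the two-evaluation completion

### A.1 Small-noise expansions

Choose $r_{\mathcal M}>0$ with $2r_{\mathcal M}$ below the reach of $\mathcal M$. Then $\pi$ is smooth on a neighborhood of the tube $\mathcal U=\{x:\operatorname{dist}(x,\mathcal M)\le2r_{\mathcal M}\}$. The first lemma is Laplace's method with a parameter.

**Lemma 1.** *There are smooth maps $G_1,G_2,\dots$ on $\mathcal U$ such that, for every $m\ge1$,*

$$
D(x,\sqrt u)=\pi(x)+\sum_{j=1}^{m-1}u^jG_j(x)+O(u^m)
$$

*uniformly over $x\in\mathcal U$ and $0\le u\le1$.*

*Proof.* The function $z\mapsto|z-x|^2$ on $\mathcal M$ has a unique minimum at $\pi(x)$, and this minimum is nondegenerate. Locally in $x$, the Morse lemma with parameters gives smooth coordinates $v$ about $\pi(x)$ in which

$$
|z-x|^2=\operatorname{dist}(x,\mathcal M)^2+|v|^2.
$$

Cancel the common factor $(2\pi u)^{\dim\mathcal M/2}e^{-\operatorname{dist}(x,\mathcal M)^2/2u}$ from the numerator and denominator of the posterior mean. Each becomes $\mathbb E\,g(x,\sqrt u\,\widetilde Z)+O(e^{-c/u})$, where $\widetilde Z$ is standard Gaussian in dimension $\dim\mathcal M$ and $g$ is smooth and compactly supported in its second argument.

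For the denominator, $g(x,0)>0$, and the ratio of the two values at $v=0$ is $\pi(x)$. Taylor's formula gives expansions in integer powers of $u$, since odd moments vanish. Divide these expansions. The coefficients agree on overlapping neighborhoods by uniqueness, and compactness gives uniformity. ∎

**Lemma 2.** *Let $B$ be a ball about $0$ in a Euclidean space. Let $\Psi:\mathcal M\times B\to\mathcal M$ and $A:\mathcal M\times B\to\mathbb R$ be smooth, with $\Psi(z,0)=z$. There is a smaller ball $B'$ about $0$ such that, for every $\psi\in L^1(\mathcal M)$ and every $N$, the function*

$$
R_\psi(y)=\int\psi(\Psi(z,y))\,A(z,y)\,p_0(dz)
$$

*satisfies $\|R_\psi\|_{C^N(B')}\le C_N\|\psi\|_{L^1}$.*

*Proof.* For small $y$, the map $\Psi(\cdot,y)$ is $C^1$-close to the identity. It is therefore a diffeomorphism whose inverse is jointly smooth. Changing variables gives $R_\psi(y)=\int\psi(z)\widetilde A(z,y)\,\mathrm{vol}_{\mathcal M}(dz)$, with $\widetilde A$ smooth and independent of $\psi$. ∎

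Let $\varphi$ be smooth and $1$-Lipschitz on $\mathbb R^d$, and zero at some point of $\mathcal M$. Fix a smooth cutoff $\chi$ supported in $\mathcal U$ and equal to one within distance $r_{\mathcal M}$ of $\mathcal M$. Use $\Phi=\chi\cdot(\varphi\circ\pi)$ in (1). Then $|\Phi|+|\nabla\Phi|\le C$. All constants in this appendix are independent of $\varphi$.

**Lemma 3.** *There is a polynomial $P$ of total degree less than $m$ such that, for $t,u,e\in[0,1]$,*

$$
|K(t,u,e)-P(t,u,e)|\le C(t+u+e)^m,\qquad |K(t,0,0)|\le Ct^m .
$$

*Proof.* Put $G_0=\pi-\mathrm{id}$. For small $(y_1,y_2)$, define

$$
R_j(y_1,y_2)=\int\nabla\varphi\big(\pi(z+y_1+y_2)\big)\cdot d\pi_{z+y_1+y_2}\,G_j(z+y_1)\;p_0(dz).
$$

Apply Lemma 2 with $\psi$ equal to each component of $\nabla\varphi$. Every derivative of $R_j$ is then bounded on a fixed small ball $B'$, uniformly in $\varphi$.

The event $(\sqrt tZ,\sqrt eZ_2)\notin B'$ has probability $O((t+e)^N)$ for every $N$. The integrand of $K$ is at most $C(1+|Z|)$. Lemma 1 therefore gives

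$$
K(t,u,e)=\sum_{j<m}u^j\,\mathbb E\big[(R_j\mathbf 1_{B'})(\sqrt tZ,\sqrt eZ_2)\big]+O\big((t+u+e)^m\big).
$$

Expand each $R_j$ through degree $2m-1$ and remove the indicator. The Gaussian moments are polynomials in $(t,e)$. Discarding monomials of total degree at least $m$ gives $P$.

For the second bound, $\nabla\Phi(x)\cdot(\pi(x)-x)=0$ within distance $r_{\mathcal M}$ of $\mathcal M$. Only a Gaussian tail contributes to $K(t,0,0)$. ∎

### A.2 Exact input

*Proof of Theorem 1.* The evaluation count follows from $\mathbb P(|V|\le\sqrt a)=\sqrt a$. Gaussian convolution does not increase $W_2$, so it suffices to treat $\varepsilon=0$. Assume $a\le\min\{1/4,1/m\}$, and first let $q=p_a$. We may then write $Y=X_0+a\sqrt I\,Z$.

Because clipping is odd, $\widehat Z$ has conditional density $1+[b\cdot z]$ with respect to the standard Gaussian law. Hence

$$
\mathbb E\,\Phi(Y^+)=\mathbb E\Big[\Phi(Y+a\sqrt L\,Z_2)\big(1+[b\cdot Z_2]\big)\Big].
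$$

We claim that $|b|\le Ca(1+|Z|)$. For $Y\in\mathcal U$, this follows from $|w_{IJL}|\le Ca$ and Lemma 1. For $Y\notin\mathcal U$, it follows because $D$ takes values in the convex hull of $\mathcal M$ and $a\sqrt m\,|Z|\ge2r_{\mathcal M}$. Thus, for every $N\ge1$,

$$
\mathbb E\big|b\cdot Z_2-[b\cdot Z_2]\big|\le a^{-(N-1)/2}\,\mathbb E|b\cdot Z_2|^N\le C_Na^{(N+1)/2}.
$$

Remove the clipping and integrate by parts in $Z_2$. This gives

$$
\mathbb E\,\Phi(Y^+)=\mathbb E\,F\big((I+L)a^2\big)+\mathbb E\big[w_{IJL}\,K(Ia^2,Ja,La^2)\big]+O(a^{m+1}).\tag{6}
$$

By Lemma 3, replacing $K$ by $P$ in (6) costs $O(a^{m+1})$. Lagrange interpolation is exact for $P$ in each variable. Definition (3) and the substitution $t=a^2\theta$ therefore give

$$
\mathbb E\big[w_{IJL}\,P(Ia^2,Ja,La^2)\big]=\mathbb E\int_0^{(I+L)a^2}\frac{P(t,t,0)-P(t,0,0)}{2t}\,dt .
$$

By Lemma 3 and (2), the integrand is $-F'(t)+O(t^{m-1})$. Substituting in (6), we obtain

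$$
\mathbb E\,\Phi(Y^+)=F(0)+O(a^{m+1})=\mathbb E\,\varphi(X_0)+O(a^{2p+1}).
$$

Since $|Y^+-X_0|\le a\sqrt m(|Z|+|Z_2|)$, the event

$$
\mathcal E=\{\operatorname{dist}(Y^+,\mathcal M)\le r_{\mathcal M}\}
$$

fails with probability $O(e^{-c/a^2})$. On $\mathcal E$ we have $\Phi(Y^+)=\varphi(\pi(Y^+))$. Taking the supremum over $\varphi$ bounds the $W_1$ distance between the law of $\pi(Y^+)$ and $p_0$ by $Ca^{2p+1}$. Both laws are supported on $\mathcal M$, where $W_2^2\le\operatorname{diam}(\mathcal M)\,W_1$. Therefore

$$
W_2\big(\operatorname{Law}\pi(Y^+),\,p_0\big)\le Ca^p.\tag{7}
$$

### A.3 Transfer of input and denoiser errors

Let $\nu_b$ be the law with Gaussian density ratio $1+[b\cdot z]\in[\frac12,\frac32]$. We use two published facts.

- A density ratio with values in $[\frac12,\frac32]$ multiplies the Gaussian log-Sobolev constant $1$ by at most $3$ (Holley and Stroock, 1987).
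- A law $\nu$ with log-Sobolev constant $C_0$ satisfies $W_2^2(\cdot,\nu)\le2C_0\,\mathrm{KL}(\cdot\,\|\,\nu)$ (Otto and Villani, 2000).

Bounding relative entropy by chi-squared divergence gives

$$
W_2^2(\nu_b,\nu_{\tilde b})\le12\,\mathbb E\big([b\cdot Z]-[\tilde b\cdot Z]\big)^2\le12\,|b-\tilde b|^2.\tag{8}
$$

The identity $\nabla D(y,\sigma)=\sigma^{-2}\operatorname{Cov}(X_0\mid X_\sigma=y)$ shows that $D(\cdot,\sqrt{Ja})$ is globally $C/a$-Lipschitz. The same is then true of $b$ as a function of $Y$.

Now run the rule a second time, with input law $q$ and possibly inexact evaluations, and mark its variables with tildes. Couple the two inputs optimally and share $I,J,L,Z_1$. Couple the signed increments optimally, conditionally on these variables. The increments are multiplied by $a\sqrt L$, so (8) yields

$$
\|\widetilde Y^+-Y^+\|_{L^2}\le C\,W_2(q,p_a)+Ca\delta_1 .\tag{9}
$$

On $\mathcal E$ we have

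$$
\big|D(\widetilde Y^+,a^{p/2})-\pi(Y^+)\big|\le C\,|\widetilde Y^+-Y^+|+Ca^p.\tag{10}
$$

Indeed, if $|\widetilde Y^+-Y^+|\le r_{\mathcal M}$, the segment between the two points lies in $\mathcal U$, and Lemma 1 and the smoothness of $\pi$ apply. Otherwise (10) holds because its left side is at most $\operatorname{diam}\mathcal M$. The same diameter bound handles the complement of $\mathcal E$.

Combine (7), (9), and (10), and add the error $\delta_2$ of the last evaluation. ∎

## B Proof of the one-evaluation barrier

We hide the data with a random rigid motion. Hiding an instance by a rotation is a standard device in oracle lower bounds (Nemirovski and Yudin, 1983). Let $\delta$ be the supremum in Theorem 2, which we may assume finite. We may also assume that the rule always makes its query. Constants depend only on $d$.

### B.1 A common probability space

Let $g(v)=\tau+Uv$, where $\tau$ has density proportional to $e^{-|\tau|}$ and $U$ is Haar distributed on $O(d)$. Let $\omega$ be uniform on $S$. Take $\tau,U,\omega,Z$ and the seed to be independent, and give the rule the input $x=g(\omega+aZ)$.

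The query $(y,\sigma)$ depends only on $x$ and the seed. Let $D_\beta$ and $O_\beta$ be the answer and the output for the data law $g_\#\mu_\beta$, both pulled back by $g^{-1}$. Thus $D_\beta$ lies in the unit disc bounded by $S$.

Reweighting by $1+\beta\cdot\omega\in[\frac12,\frac32]$ makes $x$ an exact input for $g_\#\mu_\beta$. The definition of $\delta$ then implies

$$
\big|\mathbb E[(1+\beta\cdot\omega)(O_\beta-\omega)]\big|\le\delta,\qquad \mathbb E\operatorname{dist}(O_\beta,S)^2\le2\delta^2.\tag{11}
$$

### B.2 The output stays close to the answer

**Lemma 4.** *For each $\beta$ and all small $a$,*

$$
\mathbb E|O_\beta-D_\beta|\le C\delta\big(1+a^{-1}\|D_\beta-\omega\|_{L^2}\big)+Ca^4 .
$$

*Proof.* Introduce a second law $\mathbb Q$ under which $x$, rather than $\tau$, has density proportional to $e^{-|x|}$ and is independent of $U,\omega,Z$ and the seed. On $\mathcal G=\{a|Z|\le1\}$ we have $|x-\tau|\le2$. The density ratio of the two laws therefore lies in $[e^{-2},e^2]$ on $\mathcal G$. Under either law, $\mathcal G^c$ has probability $O(a^4)$.

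Work under $\mathbb Q$. For a vector $v$, write $v'$ for its first two coordinates and $v''$ for the remaining ones. Write $y-x=\lambda e$, where the unit vector $e$ depends only on $x$ and the seed, and set

$$
\theta=U^{\top}e,\qquad \eta=D_\beta-\omega-aZ,\qquad E=\operatorname{span}(\theta,\eta).
$$

The vector $\theta$ is uniform on the unit sphere and independent of $x,\omega,Z$ and the seed. The pulled-back query point is $\omega+aZ+\lambda\theta$. The answer $D_\beta$ depends only on its first two coordinates and on $\sigma$. Since $\eta''=-aZ''$, the space $E$ is almost surely two-dimensional.

Condition on $x,\omega,Z,\theta$ and the seed, which fixes $\eta$, and then on $U\eta$. This fixes the answer $x+U\eta$ seen by the rule, and hence its output in the original coordinates. The conditional law of $U$ is invariant under right multiplication by orthogonal maps that fix $E$ pointwise. Consequently

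$$
O_\beta=D_\beta+v+n,
$$

where $v\in E$ is fixed and $n$ is uniform on a centered sphere in $E^\perp$. The conditional mean of $|O_\beta''|^2$ is at least $|v''|^2+\frac{d-4}{d-2}|n|^2$. Since $|O_\beta''|\le\operatorname{dist}(O_\beta,S)$, estimate (11) gives

$$
\mathbb E_{\mathbb Q}\big[(|v''|^2+|n|^2)\mathbf 1_{\mathcal G}\big]\le C\delta^2.\tag{12}
$$

Write $v=\lambda_1\theta+\lambda_2\eta$, so that $v''=\lambda_1\theta''-a\lambda_2Z''$. Put

$$
\chi_1=\operatorname{dist}(\theta'',\mathbb RZ''),\qquad \chi_2=\operatorname{dist}(Z'',\mathbb R\theta'').
$$

Then $|\lambda_1|\le|v''|/\chi_1$ and $a|\lambda_2|\le|v''|/\chi_2$. Hence

$$
|v|\le|v''|\left(1+\frac1{\chi_1}+\frac{|Z'|+a^{-1}|D_\beta-\omega|}{\chi_2}\right).
$$

The variable $\chi_1^2$ has law $\mathrm{Beta}(\frac{d-3}2,\frac32)$. The variable $\chi_2^2$ is chi-squared with $d-3$ degrees of freedom and is independent of $(Z',D_\beta,\omega)$. Both have finite inverse means because $d\ge6$. Cauchy–Schwarz and (12) yield

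$$
\mathbb E_{\mathbb Q}\big[|O_\beta-D_\beta|\mathbf 1_{\mathcal G}\big]\le C\delta\big(1+a^{-1}\|D_\beta-\omega\|_{L^2(\mathbb Q)}\big).
$$

Return to the original law. Since $|D_\beta-\omega|\le2$, the last norm is at most $C\|D_\beta-\omega\|_{L^2}+Ca^2$. On $\mathcal G^c$, use $|O_\beta-D_\beta|\le\operatorname{dist}(O_\beta,S)+2$ and (11). ∎

### B.3 An answer near the circle does not reveal the density

*Proof of Theorem 2.* Let $\Sigma$ be the posterior covariance under $\mu_0$ at the pulled-back query, with $\Sigma=0$ if $\sigma=0$. Bayes' formula gives

$$
D_\beta-D_0=\frac{\Sigma\beta}{1+\beta\cdot D_0}.
$$

The posterior is supported on $S$, so

$$
|D_\beta-D_0|\le\operatorname{tr}\Sigma=1-|D_0|^2\le2\operatorname{dist}(D_0,S).
$$

This has two consequences:

$$
|D_\beta-\omega|\le3|D_0-\omega|,\qquad |D_\beta-D_0|\le2|O_0-D_0|+2\operatorname{dist}(O_0,S).
$$

Set $s=\|D_0-\omega\|_{L^2}$ and $\Delta=\delta(1+s/a)+a^4$. Lemma 4 and (11) now give $\mathbb E|O_\beta-D_0|\le C\Delta$ for all three values of $\beta$. Inserting this in (11), we get

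$$
\big|\mathbb E[(1+\beta\cdot\omega)(D_0-\omega)]\big|\le C\Delta .
$$

Subtracting the case $\beta=0$ gives $|\mathbb E[\omega_i(D_0-\omega)]|\le C\Delta$ for $i=1,2$. Since $|D_0|\le1=|\omega|$,

$$
s^2\le2\,\mathbb E[\omega\cdot(\omega-D_0)]\le C\delta(1+s/a)+Ca^4.\tag{13}
$$

It remains to bound $s$ from below. The variable $D_0$ is a function of $g$, $x$, and the seed. Given these, $\omega$ has density proportional to $\exp(\omega\cdot g^{-1}(x)/a^2)$ on $S$. With probability at least $\frac12$, we have $|g^{-1}(x)|\le2$, and then this density is at most $C/a$. In that case a ball of radius $ca$, for a small constant $c$, has conditional mass at most $\frac12$. It follows that $s\ge c'a$.

For small $a$, inequality (13) thus becomes $s^2\le C\delta s/a$. Hence $\delta\ge as/C\ge c''a^2$. ∎

## C Proofs for linear rules

The lower bound adapts the classical degree argument for Runge–Kutta stability polynomials. We first need a manifold law with an explicit denoiser.

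### C.1 A solvable family

Put $N=2k$ and write $x=(x_0,x_1,\dots,x_N)\in\mathbb R\times(\mathbb R^3)^N$. If $d>3N+1$, set the data to zero in the remaining coordinates, which then do not affect the others. Let

$$
r(x)=(x_0,|x_1|,\dots,|x_N|),\qquad h(r)=r_1\cdots r_N.
$$

For parameters $\mu>N$ and $\kappa_1,\dots,\kappa_N>0$, consider the unit-speed line

$$
r_0=z\sqrt{1-N/\mu},\qquad r_i=\mu^{-1/2}(\kappa_i^{-1}+z)\quad(1\le i\le N).
$$

Complete a short segment around $z=0$ to a smooth embedded closed curve $\Gamma\subset\mathbb R\times(0,\infty)^N$. Let $r(X_0)$ have arc-length density proportional to $h$ on $\Gamma$, and let the $N$ directions be independent and uniform. This is a smooth manifold law on $\mathcal M=r^{-1}(\Gamma)$.

Use affine coordinates $(z,\xi_1,\dots,\xi_N)$ for $r$. Here $z$ is the parameter of the orthogonal projection onto the line, and $\xi_i=\sqrt\mu\,r_i-\kappa_i^{-1}$. The line is $\{\xi_1=\dots=\xi_N=z\}$.

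Let $\gamma_t$ be the $\mathcal N(0,t)$ density. The radius of a three-dimensional Brownian motion has transition density

$$
\frac{r_i}{r_i'}\big(\gamma_t(r_i-r_i')-\gamma_t(r_i+r_i')\big)
$$

from $r_i'$ to $r_i$. The factors $1/r_i'$ cancel the initial density $h$. Near the middle of the segment, the reflected terms and the difference between $\Gamma$ and the full line contribute relative errors $O(e^{-c/t})$, also after differentiation. Up to such errors, two statements hold there.

First, with $t=a^2$, the law of $r(X_a)$ is a constant, independent of $t$, times

$$
\prod_{i=1}^N(1+\kappa_i\xi_i)\;dz\;\mathbb P(d\nu),\qquad \xi_i=z+\nu_i,\qquad \mathbb E\,\nu_i\nu_j=t(\mu\delta_{ij}-1),\tag{14}
$$

where $\nu$ is a centered Gaussian vector.

Second, $p_\sigma(x)$ is proportional to $h(r)^{-1}\exp(-\operatorname{dist}(r,\text{line})^2/2\sigma^2)$. By Tweedie's formula $D=x+\sigma^2\nabla\log p_\sigma$, the denoiser preserves each direction $x_i/|x_i|$ and acts by

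$$
z\mapsto z-\sigma^2\sum_{i}\frac{\kappa_i}{1+\kappa_i\xi_i},\qquad \xi_i\mapsto z-\sigma^2\mu\,\frac{\kappa_i}{1+\kappa_i\xi_i}.\tag{15}
$$

Outside an exponentially unlikely event, every stage of a linear rule stays within $Ca(1+|Z|)$ of $X_0$. The rule thus preserves the directions and acts on $(z,\xi)$ through affine combinations of (15).

### C.2 The barrier

*Proof of Theorem 3(i).* Let $T(z,\xi,t)$ be the $\xi_1$-coordinate of the output computed from (15). Then $T=z+O(|\nu|+t)$. Define functions $c_j$ by the formal series

$$
\sum_{j\ge0}t^jc_j(z)=\sum_{n\ge0}\frac{(-\partial_z)^n}{n!}\,\mathbb E_\nu\Big[(T-z)^n\prod_i(1+\kappa_i\xi_i)\Big].\tag{16}
$$

Take a smooth $\varphi$ supported near zero. Test the output against $\varphi(\xi_1)$, cut off to a neighborhood of the middle of the segment. By (14), Taylor's formula, and integration by parts in $z$, the error against $p_0$ is a positive constant times

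$$
\sum_{j=1}^kt^j\int\varphi\,c_j\,dz+O(t^{k+1}).
$$

If $c_j(0)\ne0$ for some $1\le j\le k$ and some admissible parameters, a suitable $\varphi$ gives $W_2\ge W_1\ge ca^{2k}$ for small $a$. We may therefore assume that

$$
c_1(0)=\dots=c_k(0)=0\tag{17}
$$

for all $\mu>N$ and all $\kappa_i>0$.

**Polynomial continuation.** By (14)–(16), each $c_j(0)$ is a polynomial in $(\mu,\kappa_1,\dots,\kappa_N)$. Hence (17) also holds for $\mu=0$ and complex $\kappa_i$.

At $\mu=0$, the Gaussian moments in (14) are those of a single variable $\nu_1=\dots=\nu_N=\nu$ with formal variance $-t$. The map (15) preserves the set $\xi_1=\dots=\xi_N=\xi$. With $H(\xi)=\prod_i(1+\kappa_i\xi)$, the weight in (16) becomes $H(\xi)$, and (15) becomes

$$
(z,\xi)\mapsto\big(z-\sigma^2H'(\xi)/H(\xi),\;z\big).
$$

In this two-variable model, (16) makes sense for any power series $H$ with $H(0)=1$. The number $c_j(0)$ is a polynomial in the Taylor coefficients of $H$. Replacing $H(\xi)$ by $H(\lambda\xi)$ multiplies it by $\lambda^{2j}$, so it involves only coefficients of degree at most $2j$. Complex $\kappa_i$ realize every choice of coefficients through degree $N=2k$. Thus (17) holds for $H(\xi)=e^{-\xi^2/2}$.

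**The degree count.** For this $H$, put $t=-\zeta^2$ with $\zeta$ real. The model is now an ordinary Gaussian one: after normalization, $\xi\sim\mathcal N(0,1)$ and $\nu\sim\mathcal N(0,\zeta^2)$ are independent, and $z=\xi-\nu$. In the variables $(z,\zeta\xi)$, a query with $\sigma^2=\rho^2t$ acts by the matrix

$$
\begin{pmatrix}1&-\rho^2\zeta\\ \zeta&0\end{pmatrix}.
$$

Each round of evaluations raises the degree in $\zeta$ by at most one. Diagonal entries remain even, and off-diagonal entries remain odd. Therefore

$$
\zeta T=A(\zeta)\,z+B(\zeta)\,\zeta\xi,
$$

where $A$ is odd, $B$ is even, and both are real polynomials of degree at most $k$. The output $T$ is centered Gaussian with variance

$$
Q(\zeta)=\big(A(\zeta)/\zeta+B(\zeta)\big)^2+A(\zeta)^2 .
$$

This is an even polynomial of degree at most $2k$. We have $Q(0)=1$, since the rule fixes points with $z=\xi$ when $t=0$.

The series (16) now expands the density $Q^{-1/2}e^{-z^2/2Q}$. Condition (17) gives $Q=1+O(\zeta^{2k+2})$, so $Q\equiv1$. Then $A$ is a bounded odd polynomial, which forces $A=0$. In particular, $T=\xi$ at $t=0$.

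At $t=0$, the map (15) does not depend on the parameters. In the real family we therefore have $T=\xi_1+O(a^2)$, while the output's $z$-coordinate is $z+O(a^2)$. The output retains the normal displacement $\nu_1$, whose variance is $a^2(\mu-1)$. With probability bounded below, it lies at distance at least $ca$ from $\mathcal M$. Hence $W_2\ge c'a\ge c'a^{2k}$ in this case too. ∎

### C.3 Fourth order from two linear evaluations

*Proof of Theorem 3(ii).* For $z\in\mathcal M$ and small $(y,u)$, define

$$
\Psi(z,y,u)=\pi\Big(\tfrac12\big(x+\pi(x)\big)+\tfrac u2G_1(x)\Big),\qquad x=z+y .
$$

Then $\Psi(z,y,0)=\pi(z+y)$. For a small fixed $r_*>0$, set

$$
\widetilde X=\Psi\big(X_0,\;aZ\,\mathbf 1_{\{a|Z|\le r_*\}},\;a^2\big).
$$

By Lemma 1, the output of (5) is within $O(a^4)$ of $\widetilde X$ in $L^2$, for either final noise level.

Apply Lemma 2 to $R_\psi(y,u)=\int\psi(\Psi(z,y,u))\,p_0(dz)$. Taylor's formula and the symmetry of the noise give

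$$
\mathbb E\,\psi(\widetilde X)=\int\psi\,dp_0+a^2\Lambda(\psi)+O\big(a^4\|\psi\|_{L^1}\big),
$$

where $\Lambda(\psi)=(\tfrac12\Delta_y+\partial_u)R_\psi(0,0)$ is a bounded functional on $L^1(\mathcal M)$.

For smooth $\psi$, put $\Phi=\chi\cdot(\psi\circ\pi)$. Identity (2), Lemma 1, and the second bound of Lemma 3 give

$$
\tfrac12\Delta_yR_\psi(0,0)=F'(0)=-\tfrac12\,\mathbb E\big[\nabla\Phi(X_0)\cdot G_1(X_0)\big]=-\partial_uR_\psi(0,0).
$$

Thus $\Lambda=0$, and the density $\widetilde f$ of $\widetilde X$ satisfies $\|\widetilde f-f\|_\infty\le Ca^4$.

The two densities have equal mass on each component of $\mathcal M$, because $\Psi$ preserves components. Solve $\Delta_{\mathcal M}\phi=f-\widetilde f$. The Poincaré inequality gives $\|\nabla\phi\|_{L^2}\le Ca^4$. The interpolation $f_s=(1-s)f+s\widetilde f$ is bounded below and solves the continuity equation with velocity $\nabla\phi/f_s$. The dynamic transport bound (Benamou and Brenier, 2000) gives

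$$
W_2^2(\operatorname{Law}\widetilde X,p_0)\le\int_0^1\!\!\int_{\mathcal M}\frac{|\nabla\phi|^2}{f_s}\,d\mathrm{vol}_{\mathcal M}\,ds\le Ca^8 .\qquad∎
$$
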